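\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\T}{\mathbb{T}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\polylog}{polylog}

\begin{document}

\title{Fast Polarization on the Circle:\\ All the Information in One Coordinate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ar{\i}kan's transform polarizes memoryless sources on the circle very slowly, and it was left open whether other transforms can be faster. We show that they can, for every aperiodic source whose conditional densities have finite mean variation. With suitable source-dependent integers $a_i$, the transform $U_i=Y_i+a_iY_N$, $U_N=Y_N$ leaves a single informative coordinate. This coordinate can be sampled, with vanishing total variation error, on a dithered grid of at most $\exp(NI+N^{1/2+\epsilon})$ points, where $-I$ is the conditional differential entropy of the source. With a second choice of integers, it can be predicted to within $\exp(-NI+N^{1/2+\epsilon})$. Both algorithms use polynomially many arithmetic operations, and only $N\polylog N$ for cosine or wrapped Gaussian noise. The exponent $1/2$ is optimal among integer transforms whenever the information density is nonconstant.
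\end{abstract}

\section{Introduction}

A polarizing transform turns $N$ independent and identically distributed (i.i.d.) symbols into $N$ variables, most of which are almost uniform or almost determined once their predecessors are known. Over prime fields this is well understood. Ar{\i}kan's transform~\cite{arikan09,arikan10} admits successive cancellation in time $O(N\log N)$, and large kernels reduce the number of unpolarized indices to $N^{1/2+\epsilon}$~\cite{gry,wd}.

The circle $\T=\mathbb{R}/\Z$ behaves differently. Following a conjecture in~\cite{arikan21}, Sriramu, Gavalakis, Kontoyiannis and Wagner~\cite{sgkw} proved that Ar{\i}kan's transform leaves at most an $O((\log N)^{-1/12})$ fraction of the variables informative, on $\T$ and on other connected compact abelian groups. They also argued that this fraction cannot in general be smaller than order $1/\log N$. Their motivation was to simulate channels with circle-valued outputs, as polar codes do for binary outputs~\cite{polarsim}, and they closed with the question of whether another transform polarizes faster.

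We answer this question using the following $N$-dimensional version of Ar{\i}kan's $2\times2$ kernel, with integers $a_i$:
\begin{equation}\label{eq:shear}
U_i=Y_i+a_iY_N\quad(i<N),\qquad U_N=Y_N.
\end{equation}
Our main result (Theorem~\ref{thm:main} in Section~\ref{s:main}) applies to aperiodic sources on $\T$ with finite mean variation. It moves essentially all the information into $U_N$, and it does so in a way that lets $U_N$ be efficiently sampled or, with other multipliers, efficiently predicted. The loss is $N^{1/2+\epsilon}$ nats, as for large kernels over finite fields. In coding terms, a single closed line $t\mapsto(a_1t,\ldots,a_{N-1}t)$ in the torus achieves capacity, with near-optimal scaling and an efficient decoder.

The main step in the proof converts polar codes, which as groups need many generators, into a group with \emph{one} generator, while preserving their rate and their algorithms. Section~\ref{s:limits} explains what can be asked of a transform on the circle and reviews earlier work. Section~\ref{s:examples} gives examples, including non-adaptive phase estimation from the asymptotically least number of basic measurements.

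\section{Linear Transforms on the Circle}\label{s:limits}

Let $X$ take values in a standard Borel space, and let $Y\in\T$ have conditional density $f_x$ given $X=x$. Logarithms are natural. We write $\langle y\rangle$ for the representative of $y\in\T$ in $[-\frac12,\frac12)$, and $|y|=|\langle y\rangle|$. The variation of a density is
\[
\var(f)=\sup_{t\ne0}\|f(\cdot+t)-f\|_1/|t|.
\]
The supremum equals the limit as $t\to0$, and $f\le1+\var(f)$ almost everywhere. We assume throughout that
\begin{equation}\label{eq:BV}
V:=E[\var(f_X)]<\infty,
\end{equation}
so that $I:=-h(Y|X)$ is finite. If $Y$ is uniform, then $I=I(X;Y)$.

The continuous automorphisms of $\T^N$ are the matrices $A\in GL_N(\Z)$. For i.i.d.\ pairs $(X_i,Y_i)$ and $U^N=AY^N$, put
\[
I_i=-h(U_i|U^{i-1},X^N)\ge0,\qquad\text{so that}\quad \sum_iI_i=NI.
\]

\begin{lemma}\label{lem:converse}
Let $L$ be the largest absolute column sum of $A^{-1}$. For $0<\delta<I$, the fraction of indices with $I_i\ge\delta$ is at least $(I-\delta)/\log(1+VL)$. If $\log f_X(Y)$ is not almost surely constant, then along any sequence of such transforms:
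\begin{enumerate}
\item If $\sum_{i<N}I_i\to0$, then $(\log L-NI)/\sqrt N\to\infty$.
\item If $U_N$ can be predicted from $(U^{N-1},X^N)$ to within $\rho$ with probability tending to one, then $(NI+\log\rho)/\sqrt N\to\infty$.
\end{enumerate}
\end{lemma}
\begin{proof}
Adding $t$ times the $i$th column of $A^{-1}$ to $Y^N$ adds $t$ to $U_i$ and fixes the other $U_k$. It changes the law of $(X^N,Y^N)$ by at most $VL|t|$ in $L_1$. By Fatou's lemma, the conditional density $g_i$ of $U_i$ satisfies $E[\var(g_i)]\le VL$, so $E[g_i(U_i)]\le1+VL$. Jensen's inequality gives $I_i\le\log(1+VL)$, which proves the first claim.

The terms of $\Lambda=\sum_i\log f_{X_i}(Y_i)$ have finite variance by~\eqref{eq:BV}. Also $e^\Lambda=g(U^{N-1})g_N(U_N)$, where $g$ is the density of $U^{N-1}$ given $X^N$. In case~1, Pinsker's inequality gives $\Pr(g(U^{N-1})>2)\to0$. By Markov's inequality, $e^\Lambda\le2N(1+VL)$ with probability tending to one. In case~2, for each $x^N$ the prediction succeeds on a set of measure at most $2\rho$. Hence $e^\Lambda>1/(2N\rho)$ with probability tending to one. Both claims follow from the central limit theorem.
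\end{proof}

For Kronecker powers of a fixed integer kernel, $\log L=O(\log N)$. The $1/\log N$ barrier of~\cite{sgkw} therefore applies to all of them, and fast polarization needs very large entries.

Large entries alone do reduce the number of informative indices. Take $a_i=-m^i$ in~\eqref{eq:shear}, which gives the shift-map code~\cite{vc}; cf.~\cite{cw}. Then $U^{N-1}$ is equivalent to the list
\[
Y_{N-1}-mY_{N-2},\ \ldots,\ Y_2-mY_1,\ Y_1-mY_N.
\]
Each entry contains a new independent term $mY_j$, whose density has mean variation at most $V/m$. Thus $\sum_{i<N}I_i\le NV/m$. But this choice operates at $\log m$ nats per symbol, which is not matched to $I$. The real problem is to reach the limits of Lemma~\ref{lem:converse} with efficient algorithms.

Known constructions meet these requirements separately. Random codes with one generator achieve capacity~\cite{ez}, but come with no efficient decoder. Structured curves on tori have been designed for fixed dimension and high signal-to-noise ratio~\cite{vc,ctc}. Polar lattices~\cite{lylw} achieve capacity efficiently, but need order $N$ generators modulo $\Z^N$. Any lattice can be approximated by one with a cyclic quotient~\cite{ps}, but only after a rescaling, which is unavailable when both the circle and the noise are fixed. Recent polar simulators for continuous outputs~\cite{rpk,rk} polarize an auxiliary finite-valued index, and so do not give a linear transform on $\T^N$.

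\section{Main Result}\label{s:main}

Call the source \emph{aperiodic} if $(X,Y+t)$ and $(X,Y)$ have different laws for every $t\neq0$ in $\T$. Any other source with $I>0$ has a least period $1/k$, and then $kY$ is aperiodic with the same $I$.

Running times depend on a \emph{bandwidth} $D$. This is any positive integer $D\le N^{13}$ such that the densities $f_x$ can be replaced by trigonometric polynomial densities of degree at most $D$, while changing $P_{XY}$ by at most $N^{-12}$ in total variation. Such a $D$ exists for large $N$, since Fej\'er means have mean $L_1$ error $O(V\log D/D)$. For additive noise with a positive analytic density, such as a wrapped Gaussian, truncating the Fourier series gives $D=O(\log N)$.

Our algorithms are randomized, and receive each $X_i$ through the coefficients of its polynomial. We count arithmetic operations, roundings and elementary function evaluations, on real numbers and on integers of $O(N)$ bits.

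\begin{theorem}\label{thm:main}
Let the source be aperiodic and satisfy~\eqref{eq:BV}, and fix $\epsilon>0$. For all large $N$ the following hold for the transform~\eqref{eq:shear}.

(a) There are integers $0\le a_i<M$ such that
\[
\sum_{i<N}I_i\le\frac1N,\qquad \log M\le NI+N^{1/2+\epsilon}.
\]
Moreover, given $X^N$ and independent uniform variables $\tilde U^{N-1}\in\T^{N-1}$ and $T\in[0,1)$, an algorithm finds $k\in\{0,\ldots,M-1\}$ such that $(X^N,\tilde U^{N-1},(k+T)/M)$ is within $N^{-5}$ of $(X^N,U^N)$ in total variation.

(b) There are integers $a_i\ge0$ and an algorithm that, for every $t\in\T$, computes from $(X_i,Y_i+a_it)_{i<N}$ an estimate $\hat t$ with
\[
\Pr\bigl(|\hat t-t|>e^{-NI+N^{1/2+\epsilon}}\bigr)\le N^{-5}.
\]
In particular, it predicts $U_N$ to this accuracy. For these integers, $\sum_{i<N}I_i\le N^{1/2+\epsilon}$.

Each algorithm uses at most $ND^2(\log N)^{c(\epsilon)}$ operations.
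\end{theorem}

By Lemma~\ref{lem:converse}, the exponent $1/2$ in the bounds on $M$ and on the accuracy is optimal whenever $\log f_X(Y)$ is nonconstant.

Part~(a) is a channel simulator of the kind sought in~\cite{sgkw}. The two parties share $(\tilde U^{N-1},T)$, and the encoder sends the single quantized angle $k$. The decoder outputs $Y_N=(k+T)/M$ and $Y_i=\tilde U_i-a_iY_N$.

\section{Proof}

We take $\epsilon<1/6$ and prove the bounds with $O(N^{1/2+3\epsilon})$ in place of $N^{1/2+\epsilon}$, which suffices. A quantity is \emph{negligible} if it is $O(N^{-c})$ for every $c$. Distances between laws are in total variation, and undefined conditional laws are taken to be uniform.

We begin by passing to trigonometric polynomials. For $u,v\in[0,b]$ with $b\geq1$, integrating the derivative of $u\log u$ gives
\[
|u\log u-v\log v|\le(1+\log b)|u-v|+2\sqrt{|u-v|}.
\]
Suppose two conditional densities on a torus are bounded by $b(X)$ and have mean $L_1$ distance $\tau$. By Cauchy--Schwarz, their conditional entropies differ by at most
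\begin{equation}\label{eq:cont}
4\sqrt{\tau\,E[(1+\log b(X))^2]}.
\end{equation}
Take $b=\max\{1+\var(f_X),2D+1\}$. Replacing each $f_x$ by its polynomial then changes $NI$ by $o(1)$, and it changes the law of $(X^N,Y^N)$ by at most $N^{-11}$. In constructing the algorithms we may therefore assume that each $f_x$ has degree at most $D$.

A trigonometric polynomial density of degree $N^{O(1)}$ is bounded by $N^{O(1)}$, and so is its derivative. A negligible shift therefore changes it negligibly.

\begin{definition}
Let $(S,Z)$ be a source with $Z\in\T^n$, and let $C$ be a finite subgroup of $\T^n$. A \emph{rounding} maps $(s,w)$ to a random point of $w+C$ whose law depends only on $s$ and $w+C$. It is an \emph{$\eta$-decoder} if it returns $Z$ on input $(S,Z)$ with probability at least $1-\eta$. It is an \emph{$\eta$-sampler} if its output $\hat Z$ on input $(S,W)$, with $W$ uniform and independent of $S$, has $(S,\hat Z)$ within $\eta$ of $(S,Z)$.
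\end{definition}

In the latter case, $(S,\hat Z,W+c)$ has the same law for all $c\in C$. Consequently,
\begin{equation}\label{eq:indep}
W-\hat Z\text{ is uniform on $C$, independent of }(S,\hat Z).
\end{equation}

The core of the proof is the following statement.

\begin{proposition}\label{prop:cyclic}
For $N/2\le n\le N$, there is a finite subgroup $\cC\subset\T^n$ with one generator and
\[
\log|\cC|=nI+O(N^{1/2+3\epsilon})
\]
that has an $N^{-6}$-decoder for $(X^n,Y^n)$. There is another such subgroup that has an $N^{-6}$-sampler. Both roundings use $ND^2\polylog N$ operations.
\end{proposition}

We also use Kitaev's method of phase estimation~\cite{kitaev}. Let $K=2^{\lceil3\log^2N\rceil}$ and $R=\lceil c_0\log N\rceil$. Let $\mu_1\le\cdots\le\mu_{d-1}$ list each of $1,2,4,\ldots,K$ exactly $R$ times, so that $d=O(\log^3N)$.

\begin{lemma}\label{lem:phase}
For a suitable $c_0$ and every $t\in\T$, one can estimate $t$ from $(X_i,Y_i+\mu_it)_{1\le i<d}$ to within $1/(4K)$, except with probability $N^{-12}$, in $O(d)$ operations.
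\end{lemma}
\begin{proof}
Put $\varphi_k(X)=E[e^{2\pi\mathrm{i}kY}|X]$. By aperiodicity, some finite set of frequencies with $E|\varphi_k|^2>0$ has greatest common divisor one. Passing to polynomials changes these expectations by $o(1)$. For $w=Y+u$,
\[
E\bigl[e^{2\pi\mathrm{i}kw}\,\overline{\varphi_k(X)}\bigr]=e^{2\pi\mathrm{i}ku}E|\varphi_k|^2.
\]
By Hoeffding's inequality, $R$ samples determine each such $ku$ to any fixed accuracy, and hence $u$ to within $1/16$, except with probability $e^{-\Omega(R)}$. Do this for $u=t,2t,\ldots,Kt$. Starting from the estimate of $Kt$, repeatedly divide by two, choosing the solution nearer to the next coarse estimate. Each step halves the error.
\end{proof}

We first deduce the theorem. Write $m=|\cC|$ and let $\zeta\in[0,1)^n$ generate $\cC$. Some integer vector has inner product $1/m$ with $\zeta$ modulo one, so $k\bmod m$ can be read from $k\zeta$ in $O(N)$ operations.

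\paragraph{Proof of part (a)}
Use the sampler with $n=N-1$, and set $M=(D+1)m$ and $a_i=M\zeta_i$. On input $W=\tilde U^{N-1}-T\zeta$, which is uniform and independent of $T$, it returns $\hat Y^{N-1}=W-k_0\zeta$ with $0\le k_0<m$. By~\eqref{eq:indep}, $T'=(k_0+T)/m$ is uniform and independent of $(X^N,\hat Y^{N-1})$. Draw $k_1\in\{0,\ldots,D\}$ with probability
\[
\frac1{D+1}f_{X_N}\Bigl(\frac{T'+k_1}{D+1}\Bigr).
\]
These numbers sum to one because the degree is at most $D$. With $k=k_0+mk_1$, the variable $\hat Y_N=(k+T)/M$ has conditional density $f_{X_N}$, and $\hat Y_i+a_i\hat Y_N=\tilde U_i$. This proves the sampling claim.

It follows that, for the original source, the density of $U^{N-1}$ given $X^N$ has mean $L_1$ distance at most $2N^{-5}$ from $1$. Applying~\eqref{eq:cont} with $b=\prod_i(1+\var(f_{X_i}))$ gives $\sum_{i<N}I_i=O(N^{-3/2})$.

\paragraph{Proof of part (b)}
Use the decoder with $n=N-d$. Set $a_i=m\zeta_i$ for $i\le n$, and $a_{n+i}=m\mu_i$ for $1\le i<d$. Regard $t$ as real. Except with probability $N^{-12}$, Lemma~\ref{lem:phase} gives a real $o$ with $mt=o+k-\Delta$, where $k\in\Z$ and $|\Delta|\le1/(4K)$. Subtracting $o\zeta$ from the first $n$ observations leaves
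\[
k\zeta+(Y^n-\Delta\zeta).
\]
The shift $\Delta\zeta$ is negligible and independent of $(X^n,Y^n)$. The decoder therefore yields $k\bmod m$ except with probability $2N^{-6}$, and then $\hat t=(o+k)/m$ is within $1/m$ of $t$. Taking $t=Y_N$ and conditioning on success or failure gives
\[
I_N\ge(1-N^{-5})\log(m/2)-\log2.
\]
This bounds $\sum_{i<N}I_i=NI-I_N$ as required.
\hfill$\Box$

\medskip
We now turn to Proposition~\ref{prop:cyclic}. Its components are multilevel polar codes, combined by the Chinese remainder theorem as in~\cite{hn} and rounded at random as in~\cite{ku}. Call a prime \emph{small} if it lies in $[\log N,\log^6N]$.

\begin{lemma}\label{lem:component}
Let $q\le N^{14}$ be a product of distinct small primes, and let $n\le N$. Suppose the densities of $Z\in\T$ given $S$ have degree less than $q$. For $n$ copies of $(S,Z)$ there is a code with an $N^{-9}$-decoder, and one with an $N^{-9}$-sampler, each of the form
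\[
C=\bigoplus_{p\mid q}\bigl\{B_pu/p:\ u\in\Z^n,\ u_j=0\text{ for }j\notin\cA_p\bigr\}
\]
and satisfying
\[
\log|C|=-nh(Z|S)+O(N^{1/2+2\epsilon}\log N).
\]
Here $B_p$ is an integer matrix, invertible modulo $p$, with entries in $[0,e^{\log^2N}]$. Both $B_p$ and its inverse modulo $p$ can be applied in $n\polylog N$ operations. The roundings use $nq^2\polylog N$ operations.
\end{lemma}
\begin{proof}
Write $Z=Z'/q+\sum_pJ_p/p$, with $Z'\in[0,1)$ and $J_p\in\F_p$. The degree bound makes $Z'$ uniform and independent of $S$. Regard $J_p$ as a source with side information $(S,Z',(J_{p'})_{p'<p})$.

Apply the $\ell\times\ell$ kernels of Lemma~\ref{lem:kernel} below recursively, choosing a new kernel for each derived source. If $n$ is not a power of $\ell$, first split it according to its base-$\ell$ expansion. Let $h_{p,j}\in[0,1]$ be the resulting conditional entropies, divided by $\log p$. Then
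\begin{gather*}
\sum_{p,j}(1-h_{p,j})\log p=-nh(Z|S),\\
\sum_j\min\{h_{p,j},1-h_{p,j}\}^{\epsilon/20}=O(n^{1/2+\epsilon}).
\end{gather*}
For each $p$, only $O(N^{1/2+2\epsilon})$ of these entropies can lie between $N^{-20}$ and $1-N^{-20}$. Let $\cA_p$ be $\{j:h_{p,j}\le N^{-20}\}$ for the decoder, and $\{j:h_{p,j}<1-N^{-20}\}$ for the sampler. Either choice gives the stated size.

Let $B_p$ be the inverse transform, computed over $\Z$ with the entries of each inverse kernel lifted to $[0,p)$. Its entries are at most $(\ell p)^{\log_\ell n}\le e^{\log^2N}$.

A coset of $C$ specifies exactly the values of $Z'$ and the transformed symbols outside the sets $\cA_p$. The rounding keeps these, and draws each remaining symbol from its conditional law given the past. This needs $q$ density evaluations per symbol and $O(p^\ell)=\polylog N$ operations per kernel. Since $1-u\le-\log u$, the decoder's error probability is at most $\sum_p\sum_{j\in\cA_p}h_{p,j}\log p\le N^{-19}\log q$. For the sampler, the relative entropy from the true law to the output law is $\sum_p\sum_{j\notin\cA_p}(1-h_{p,j})\log p\le N^{-19}\log q$, and Pinsker's inequality applies.
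\end{proof}

\noindent\emph{Proof of Proposition~\ref{prop:cyclic}.}
One construction serves both cases, using the corresponding codes of Lemma~\ref{lem:component}. We arrange short blocks in generations of growing size. Each block carries an angle $s_j$, and these angles drive the generators of the code used by the next generation. A multiple of $s_j$ is estimated by Lemma~\ref{lem:phase}, which reduces the next generation to a finite decoding problem. Finally, each $s_j$ is constrained using its own large prime, which makes the order of the whole group squarefree.

\paragraph{Blocks}
A block consists of $d$ source pairs, indexed from $0$ to $d-1$, with side information $\bar X$. Put $Z_i=Y_i-\mu_iY_0$ for $1\le i<d$. Lemma~\ref{lem:phase}, with $t=-Y_0$, gives an estimate $\theta(\bar X,Z^{d-1})$ of $Y_0$. Define
\[
\Delta=\langle Y_0-\theta(\bar X,Z^{d-1})\rangle,\qquad Z_d=K\Delta\bmod1.
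\]
We have $|\Delta|\le1/(4K)$ except with probability $N^{-12}$. Fano's inequality thus gives $H(\Delta|\bar X,Z^d)=o(1/N)$. Since multiplication by $K$ is $K$-to-one on $\T$,
\begin{equation}\label{eq:budget}
-\sum_{i=1}^dh(Z_i|\bar X,Z^{i-1})=dI-\log K+o(1/N).
\end{equation}

The conditional densities in this sum have degree at most $2RD$, and can be computed in $D^2\polylog N$ operations. To see this, track the conditional density $\pi$ of $\mu_iY_0$. For $i<d$, the density of $Z_i$ is $\int\pi(y)f_{X_i}(\cdot+y)\,dy$. Observing $Z_i$ multiplies $\pi$ by $f_{X_i}(Z_i+\cdot)$, up to normalization, and raises its degree by at most $D$. When the multiplier doubles, only the even Fourier coefficients of $\pi$ are retained, and its degree is halved. The last $\pi$ is the density of $KY_0$, which is a translate of that of $Z_d$.

\paragraph{Generations}
Divide the coordinates into $\lfloor n/d\rfloor$ blocks. Divide the blocks into $O(\log N)$ generations $\cB_0,\ldots,\cB_G$, with $|\cB_0|=1$ and $|\cB_g|\le2|\cB_{g-1}|$. For $g\ge1$, split $\cB_g$ into at most two groups of size at most $|\cB_{g-1}|$. The generation $\cB_0$ forms one group. A superscript $(g)$ denotes restriction to generation $g$.

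For each group and each $1\le i\le d$, take a code from Lemma~\ref{lem:component} for $Z_i$ given $(\bar X,Z^{i-1})$, with $2RD<q\le2RD\log^6N$. Give each of the fewer than $d$ leftover coordinates a code of length one for $Y$ given $X$. In all there are $O(\log^4N)$ codes, each using at most $\log N$ primes, so we may use each small prime at most once. The leftover codes are appended at the end as direct factors. They keep the order squarefree and change its logarithm by $\polylog N$, so we omit them below.

Let $C_g\subset(\T^d)^{\cB_g}$ be the product of the codes of generation $g$. Its rounding has $d$ rounds. Round $i$ reads coordinate $i$ of each block, and uses the earlier outputs as side information. The errors of all the component codes sum to at most $N^{-8}$.

For $g\ge1$, label the columns of each matrix $B_p$ of generation $g$ by distinct blocks of $\cB_{g-1}$, so that $\cA_p\subset\cB_{g-1}$. For $j\in\cB_{g-1}$ define
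\[
M_j=\prod_{p:\,j\in\cA_p}p,\qquad \gamma_j=\sum_{p:\,j\in\cA_p}\frac{B_pe_j}{p},
\]
where each column $B_pe_j$ is placed in the coordinates of its own code. Then $M_j\gamma_j$ is an integer vector. Let $\Gamma_g$ be the real linear map $u\mapsto\sum_{j\in\cB_{g-1}}u_j\gamma_j$. By the Chinese remainder theorem, it induces an isomorphism
\begin{equation}\label{eq:iso}
\Gamma_g:\prod_{j\in\cB_{g-1}}\Z/M_j\Z\longrightarrow C_g.
\end{equation}
Both $\Gamma_g$ and the inverse of~\eqref{eq:iso} take $N\polylog N$ operations. Set $\Gamma_0=0$, and $M_j=1$ for $j\in\cB_G$.

The number of primes in $[x,x+x^{2/3}]$ is asymptotic to $x^{2/3}/\log x$~\cite{ingham}. Taking $x=KM_j$, we can choose distinct primes $Q_j$, one for each block, such that
\begin{equation}\label{eq:lambda}
\lambda_j:=Q_j/M_j\in[K,\,K(1+K^{-1/3})].
\end{equation}

\paragraph{The code}
Consider pairs $(c,s)$, with $c_{j,i}\in\T$ for $0\le i<d$ and $s_j\in\T$ for each block $j$. Write
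\[
z_{j,i}=c_{j,i}-\mu_ic_{j,0}\quad(1\le i<d),\qquad z_{j,d}=Q_js_j,
\]
and impose the conditions
\begin{equation}\label{eq:code}
\begin{gathered}
c_{j,0}=M_js_j,\qquad z^{(0)}\in C_0,\\
z^{(g)}=\sum_{j\in\cB_{g-1}}s_j\,(M_j\gamma_j)\quad(g\ge1).
\end{gathered}
\end{equation}
The solutions form a group. To list them, choose $z^{(0)}$ and then, generation by generation, one of the $Q_j$ solutions of $Q_js_j=z_{j,d}$ for each $j$. The order is therefore $|C_0|\prod_jQ_j$. Since $C_0$ is a product of codes of length one over distinct primes, this order is squarefree. Hence the group has one generator.

Let $\cC$ be the set of vectors $c$ that occur. Each $M_j$ is coprime to the order, so $c=0$ forces $s=0$, and $\cC$ is isomorphic to the solution group. By~\eqref{eq:iso} and~\eqref{eq:lambda},
\[
\log|\cC|=\sum_{g=0}^G\log|C_g|+\lfloor n/d\rfloor\log K+o(1).
\]
By~\eqref{eq:budget} and Lemma~\ref{lem:component}, this is $nI+O(N^{1/2+3\epsilon})$.

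\paragraph{The algorithm}
On input $(x,w)$ we make three passes.

First, for $g=0,\ldots,G$, run rounds $1,\ldots,d-1$ for $C_g$ on
\[
v_{j,i}=w_{j,i}-\mu_iw_{j,0}-(\Gamma_go)_{j,i}\qquad(j\in\cB_g).
\]
Call the outputs $\xi_{j,i}$, and define the real numbers
\[
o_j=\langle w_{j,0}-\theta(\bar x_j,\xi_j^{d-1})\rangle.
\]

Second, put $k_j=0$ on $\cB_G$. For $g=G,\ldots,0$, run round $d$ for $C_g$ on
\[
v_{j,d}=\lambda_j(o_j+k_j)-(\Gamma_go)_{j,d},
\]
with outputs $\xi_{j,d}$. Now $v^{(g)}-\xi^{(g)}\in C_g$. If $g\ge1$, write this codeword as $\Gamma_gk$ using~\eqref{eq:iso}. This defines $k_j\bmod M_j$ on $\cB_{g-1}$.

Third, for $g=0,\ldots,G$ and $j\in\cB_g$, compute
\begin{align*}
\Delta_j&=\langle\xi_{j,d}+(\Gamma_g\Delta)_{j,d}\rangle/\lambda_j,\\
\hat y_{j,0}&=\theta(\bar x_j,\xi_j^{d-1})+\Delta_j,\\
\hat y_{j,i}&=\xi_{j,i}+\mu_i\hat y_{j,0}+(\Gamma_g\Delta)_{j,i}\quad(1\le i<d).
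\end{align*}
Return $\hat y$, which we denote by $\Phi(x,\xi)$. The total cost is $ND^2\polylog N$.

We check that $c=w-\hat y$ lies in $\cC$. Take $s_j=(o_j+k_j-\Delta_j)/M_j$. Then $c_{j,0}=o_j-\Delta_j=M_js_j$ in $\T$, and substitution gives
\[
z^{(g)}=v^{(g)}-\xi^{(g)}+\Gamma_g(o-\Delta).
\]
This lies in $C_0$ for $g=0$, and equals $\Gamma_g(k+o-\Delta)$ for $g\ge1$. Thus~\eqref{eq:code} holds. To make the output law depend only on $w+\cC$, add a uniform codeword to $w$ before starting.

\paragraph{The perturbed source}
From the source $(X^n,Y^n)$ define, generation by generation,
\begin{align*}
\xi^*_{j,i}&=Y_{j,i}-\mu_iY_{j,0}-(\Gamma_g\Delta^*)_{j,i}\quad(1\le i<d),\\
\Delta^*_j&=\langle Y_{j,0}-\theta(\bar X_j,\xi^*_{j,1},\ldots,\xi^*_{j,d-1})\rangle,\\
\xi^*_{j,d}&=\lambda_j\Delta^*_j-(\Gamma_g\Delta^*)_{j,d}.
\end{align*}
Condition on the generations before $g$, and suppose that $|\Delta_j^*|\le1/(4K)$ in all of them. Then $\beta=\Gamma_g\Delta^*$ is fixed. Its entries are at most $N^2e^{\log^2N}/K$ in absolute value, which is negligible. The blocks of $\cB_g$ are conditionally independent, and we compare each with an unperturbed block.

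Shifting each $Y_{j,i}$ by $\beta_{j,i}$, for $1\le i<d$, changes the law negligibly. Once these shifts are removed, $\xi^*_{j,i}=Z_i$ for $i<d$ and, except with probability $N^{-12}$,
\[
\xi^*_{j,d}=(\lambda_j/K)\langle Z_d\rangle-\beta_{j,d}.
\]
By~\eqref{eq:lambda}, this affine map is negligibly close to the identity. The conditional density of $Z_d$ and its derivative are $N^{O(1)}$, so the map changes its law negligibly. Hence $(\bar X_j,\xi_j^*)$ is within $2N^{-12}$ of $(\bar X,Z^d)$, and $|\Delta^*_j|>1/(4K)$ has probability at most $2N^{-12}$.

Coupling one generation at a time gives the following two facts.
\begin{enumerate}
\item[(P1)] The law of $(X^n,\xi^*)$ is within $4N^{-11}$ of that of independent copies of $(\bar X,Z^d)$.
\item[(P2)] Except with probability $2N^{-11}$, all $|\lambda_j\Delta_j^*|<1/2$, and then $\Phi(X^n,\xi^*)=Y^n$.
\end{enumerate}

\paragraph{Analysis of the decoder}
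Let $w=Y^n+c$, where $(c,s)$ solves~\eqref{eq:code}. Suppose all outputs so far agree with $\xi^*$. Each $o_j$ computed so far then equals $M_js_j+\Delta_j^*$ modulo one. Thus
\[
s_j=(o_j+k_j^*-\Delta_j^*)/M_j
\]
for a unique $k_j^*\bmod M_j$, and~\eqref{eq:code} gives $z^{(g)}=\Gamma_g(o+k^*-\Delta^*)$ for $g\ge1$. Substituting into the definition of $v$ yields
\[
v_{j,i}=\xi^*_{j,i}+(\Gamma_gk^*)_{j,i}.
\]
This holds for $i<d$, and also for $i=d$ provided $k=k^*$ on $\cB_g$. That condition is trivial on $\cB_G$, and correct outputs for generation $g$ imply it on $\cB_{g-1}$. For $g=0$ the same formula holds with $z^{(0)}\in C_0$ in place of $\Gamma_gk^*$.

Until the first mistake, therefore, every component decoder receives the coset of $\xi^*$ and the matching side information, whatever $c$ is. By (P1) and (P2), the output is $Y^n$ except with probability $N^{-8}+6N^{-11}$.

\paragraph{Analysis of the sampler}
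Fix $x$ and let $w$ be uniform. Let $\nu_g$ be the output law of the sampler for $C_g$ on a uniform input. We claim that, given the first pass through the generations before $g$, the variables
\[
v^{(g)}-\xi^{(g)},\ \xi^{(g)},\ \ldots,\ \xi^{(G)}
\]
are independent. The first is uniform on $C_g$, and the others have laws $\nu_g,\ldots,\nu_G$.

We use downward induction on $g$. For $j\in\cB_g$, the inputs $v_{j,i}$ with $i<d$ and the coordinates $w_{j,0}$ are jointly uniform. Hence the $o_j$ are uniform and independent of rounds $1,\ldots,d-1$. By the claim for $g+1$ and~\eqref{eq:iso}, the vector $(k_j)_{j\in\cB_g}$ is uniform, and it, the outputs of later generations, and the first pass through $g$ are mutually independent. For $g=G$ this is trivial.

It follows that the angles $(o_j+k_j)/M_j$ are jointly uniform on $\T$, independently of the earlier rounds and of the outputs of later generations. The same is true of their multiples by $Q_j$, and hence of the $v_{j,d}$. So the sampler for $C_g$ runs on a uniform input, independently of the outputs of later generations. The claim now follows from~\eqref{eq:indep}.

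Taking $g=0$, the law of $(X^n,\xi)$ is within $N^{-8}$ of that of independent copies of $(\bar X,Z^d)$. By (P1) and (P2), $(X^n,\Phi(X^n,\xi))$ is within $N^{-8}+6N^{-11}$ of $(X^n,Y^n)$. This proves the proposition.
\hfill$\Box$

\medskip
It remains to supply the kernels. Random kernels and concave potentials are the method of~\cite{gry,wd}. We give a proof because the kernel size must not depend on the prime.

\begin{lemma}\label{lem:kernel}
Let $\psi(h)=\min\{h,1-h\}^{\epsilon/20}$. There is $\ell=\ell(\epsilon)$ with the following property. For every prime $p\ge4^\ell$ and every source $(S,J)$ with $J\in\F_p$ and $H(J|S)=h\log p$, some $A\in GL_\ell(\F_p)$ satisfies
\[
\sum_{k=1}^\ell\psi(h_k)\le\ell^{1/2+\epsilon}\psi(h),
\]
where $O^\ell=AJ^\ell$ and $h_k\log p=H(O_k|O^{k-1},S^\ell)$.
\end{lemma}
\begin{proof}
We may assume $0<h<1$. Choose $A$ uniformly at random. The images of two distinct vectors agree in their first $i$ coordinates with probability $(p^{\ell-i}-1)/(p^\ell-1)\le p^{-i}$. Let $r=\ell^{(1+\epsilon)/2}$ and $\bar h=1-h$. Write $\omega$ for quantities that vanish faster than any power of $\ell$, uniformly in $p$ and the source.

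Let $\eta_k\le1$ be i.i.d.\ with $E[\eta_k^2]\le cu$, where $u\le1$ and $c$ is an absolute constant. Bennett's inequality~\cite[Theorem~2.9]{blm} gives
\begin{equation}\label{eq:bennett}
\Pr\Bigl(\sum_{k\le\ell}(\eta_k-E\eta_k)\ge r\Bigr)\le\Bigl(1+\frac r{c\ell u}\Bigr)^{-r/2}\le\omega u^2.
\end{equation}
For the last step, bound the middle term by $(c\ell u/r)^2(1+r/(c\ell))^{2-r/2}$.

First let $i=\lceil\ell h+r\rceil+1$, and suppose $i<\ell$. Put $\eta(j|s)=\min\{1,-\log_pP(j|s)\}$. The first two moments of $\eta(J|S)$ are at most $h$, and $\sum_jp^{-\eta(j|s)}\le2$. Therefore the list
\[
\mathcal L=\Bigl\{j^\ell:\sum_k\eta(j_k|S_k)\le i-1\Bigr\}
\]
has at most $2^\ell p^{i-1}$ members, and $\delta:=\Pr(J^\ell\notin\mathcal L)\le\omega h^2$ by~\eqref{eq:bennett}.

Reveal $O^i$, and also whether $J^\ell\in\mathcal L$. If it is in the list, its posterior probability is one unless another member has the same first $i$ outputs. That has probability at most $2^\ell/p$ over $A$, and even then the posterior probability is at least $P(J^\ell|S^\ell)$. The revealed indicator has entropy at most $2\sqrt\delta$. Thus
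\begin{equation}\label{eq:low}
E_A\sum_{k>i}h_k\le2\sqrt\delta+\ell\delta+\frac{2^\ell}p\,\ell h\le\omega h.
\end{equation}

Next let $i=\lfloor\ell h-r\rfloor-1$, and suppose $i\ge1$. Let $E_0$ denote expectation when the symbols are uniform and independent of the side information. Put $\phi(x)=x\log x-x+1\ge0$, so that $E_0\,\phi(pP(J|S))=\bar h\log p$. The variable $\eta=1+\log_pP(J|S)\le1$ has mean $\bar h$. Its second moment is at most $c\bar h$, since $x\log^2x\le c\,\phi(x)\log p$ on $[0,p]$. With $F=p^\ell P(J^\ell|S^\ell)$ and $\Theta=p^{\ell-i-1}$, inequality~\eqref{eq:bennett} gives $\Pr(F>\Theta)\le\omega\bar h^2$.

The average over $A$ of $p^iP(O^i|S^\ell)$ is $1+\sigma(F-1)$, where $\sigma=(p^i-1)/(p^\ell-1)\le p^{i-\ell}$. By Jensen's inequality and $E_0F=1$,
\begin{multline*}
E_A\sum_{k\le i}(1-h_k)\log p\\
\le E_0\bigl[F\log(1+\sigma(F-1))-\sigma(F-1)\bigr].
\end{multline*}
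When $F\le\Theta$, the integrand is at most $\sigma(F-1)^2\le2\sigma\Theta\phi(F)\le2\phi(F)/p$. Otherwise it is at most $F\ell\log p$. Since $E_0\phi(F)=\ell\bar h\log p$, we obtain
\begin{equation}\label{eq:high}
E_A\sum_{k\le i}(1-h_k)\le\frac{2\ell\bar h}p+\ell\Pr(F>\Theta)\le\omega\bar h.
\end{equation}

By Markov's inequality, some $A$ satisfies both~\eqref{eq:low} and~\eqref{eq:high} up to a factor of three. Let $u=\min\{h,\bar h\}$ and $u_k=\min\{h_k,1-h_k\}$. If the range in~\eqref{eq:low} is nonempty, then $\bar h\ge1/\ell$, so $h\le\ell u$. Likewise, $\bar h\le\ell u$ if the range in~\eqref{eq:high} is nonempty. Thus $u_k\le\omega u$ for all but at most $2r+4$ indices. The chain rule gives $u_k\le\ell u$ for every $k$. Therefore
\[
\sum_k\psi(h_k)\le\bigl((2r+4)\ell^{\epsilon/20}+\omega\bigr)\psi(h),
\]
which is the desired bound when $\ell$ is large.
\end{proof}

\section{Examples}\label{s:examples}

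The cosine channel studied numerically in~\cite{sgkw} has additive noise with density $1+\alpha\cos(2\pi y)$, where $0<|\alpha|\le1$. Here $D=1$, so both algorithms use $N\polylog N$ operations. The uniform law on $[0,1/2]$, used in~\cite{sgkw} to exhibit slow polarization, also satisfies our assumptions, with polynomial running time.

The cosine channel also describes phase estimation. Kitaev's basic measurement of a phase $t$, with integer multiple $a$ and offset $\vartheta$, returns a bit $b$ with
\[
\Pr(b=0)=\tfrac12\bigl(1+\cos2\pi(at-\vartheta)\bigr).
\]
To learn $m$ bits of $t$, Svore, Hastings and Freedman~\cite{shf} use either $O(m)$ measurements with exponential post-processing, or $O(m\log^*m)$ measurements with efficient post-processing. If $\vartheta$ is uniform, then $\vartheta+b/2$ equals $at$ plus cosine noise with $\alpha=1$, for which $I=1-\log2$. Theorem~\ref{thm:main}(b) thus needs only
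\[
\frac{\log2}{1-\log2}\,m+O(m^{1/2+\epsilon})\approx2.26\,m
\]
non-adaptive measurements and $m\polylog m$ arithmetic operations. No non-adaptive scheme of basic measurements with vanishing error probability has a smaller constant. Indeed, the outcomes are independent given $t$, and for uniform $t$ each carries at most $1-\log2$ nats.

Finally, consider a discrete memoryless channel with positive capacity and distinct rows. Let $\chi$ map $\T$ to its inputs, with one arc for each letter and with arc lengths given by a capacity-achieving distribution. Take $Y$ uniform, and let $X$ be the output for the input $\chi(Y)$. This source is aperiodic, satisfies~\eqref{eq:BV}, and has $I$ equal to the capacity. With shared uniform dithers $W_i$, encode $t$ as $(\chi(W_i-a_it))_{i<N}$. The receiver then holds exactly the data of Theorem~\ref{thm:main}(b), with $Y_i=W_i-a_it$. Multiplying one number by fixed integers and quantizing therefore achieves capacity, with gap $O(N^{-1/2+\epsilon})$ and polynomial-time decoding.

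These results are asymptotic. The multipliers depend on the source, the kernels come from an existence argument, and the constants are far from practical. We do not know whether the same guarantees can be obtained at moderate block lengths, or on general connected compact groups.

\begin{thebibliography}{99}

\bibitem{arikan09} E.~Ar{\i}kan, ``Channel polarization: A method for constructing capacity-achieving codes for symmetric binary-input memoryless channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~55, no.~7, 2009.

\bibitem{arikan10} E.~Ar{\i}kan, ``Source polarization,'' in \emph{Proc. IEEE ISIT}, 2010.

\bibitem{arikan21} E.~Ar{\i}kan, ``Entropy polarization in butterfly transforms,'' \emph{Digital Signal Processing}, vol.~119, 2021.

\bibitem{blm} S.~Boucheron, G.~Lugosi, and P.~Massart, \emph{Concentration Inequalities}. Oxford University Press, 2013.

\bibitem{ctc} A.~Campello, C.~Torezzan, and S.~I.~R. Costa, ``Curves on flat tori and analog source-channel codes,'' arXiv:1302.4706, 2013.

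\bibitem{cw} B.~Chen and G.~W. Wornell, ``Analog error-correcting codes based on chaotic dynamical systems,'' \emph{IEEE Trans. Commun.}, vol.~46, no.~7, 1998.

\bibitem{ez} U.~Erez and R.~Zamir, ``Achieving $\frac12\log(1+\mathrm{SNR})$ on the AWGN channel with lattice encoding and decoding,'' \emph{IEEE Trans. Inf. Theory}, vol.~50, no.~10, 2004.

\bibitem{gry} V.~Guruswami, A.~Riazanov, and M.~Ye, ``Ar{\i}kan meets Shannon: Polar codes with near-optimal convergence to channel capacity,'' in \emph{Proc. ACM STOC}, 2020.

\bibitem{hn} Y.-C. Huang and K.~R. Narayanan, ``Construction $\pi_A$ and $\pi_D$ lattices: Construction, goodness, and decoding algorithms,'' \emph{IEEE Trans. Inf. Theory}, vol.~63, no.~9, 2017.

\bibitem{ingham} A.~E. Ingham, ``On the difference between consecutive primes,'' \emph{Quart. J. Math.}, vol.~8, pp.~255--266, 1937.

\bibitem{kitaev} A.~Yu. Kitaev, ``Quantum measurements and the Abelian stabilizer problem,'' arXiv:quant-ph/9511026, 1995.

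\bibitem{ku} S.~B. Korada and R.~L. Urbanke, ``Polar codes are optimal for lossy source coding,'' \emph{IEEE Trans. Inf. Theory}, vol.~56, no.~4, 2010.

\bibitem{lylw} L.~Liu, Y.~Yan, C.~Ling, and X.~Wu, ``Construction of capacity-achieving lattice codes: Polar lattices,'' \emph{IEEE Trans. Commun.}, vol.~67, no.~2, 2019.

\bibitem{ps} A.~Paz and C.~P. Schnorr, ``Approximating integer lattices by lattices with cyclic factor groups,'' in \emph{Proc. ICALP}, 1987.

\bibitem{rk} J.~Rowan and A.~J. Khisti, ``Polar-coded importance sampling for scalable approximate channel simulation,'' arXiv:2612.18863, 2026.

\bibitem{rpk} J.~Rowan, B.~Phan, and A.~J. Khisti, ``Scalable discrete-to-continuous channel simulation for compression and privacy,'' arXiv:2609.12067, 2026.

\bibitem{polarsim} S.~M. Sriramu, R.~Barsz, E.~Polito, and A.~B. Wagner, ``Fast channel simulation via error-correcting codes,'' in \emph{Proc. NeurIPS}, 2024.

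\bibitem{sgkw} S.~M. Sriramu, L.~Gavalakis, I.~Kontoyiannis, and A.~B. Wagner, ``Polarization on bounded Euclidean spaces and more general compact groups,'' arXiv:2610.32760, 2026.

\bibitem{shf} K.~M. Svore, M.~B. Hastings, and M.~Freedman, ``Faster phase estimation,'' arXiv:1304.0741, 2013.

\bibitem{vc} V.~A. Vaishampayan and S.~I.~R. Costa, ``Curves on a sphere, shift-map dynamics, and error control for continuous alphabet sources,'' \emph{IEEE Trans. Inf. Theory}, vol.~49, no.~7, 2003.

\bibitem{wd} H.-P. Wang and I.~M. Duursma, ``Polar codes' simplicity, random codes' durability,'' \emph{IEEE Trans. Inf. Theory}, vol.~67, no.~3, 2021.

\end{thebibliography}

\end{document}
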